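# A Short Existence Proof for Nonconvex Image Restoration Models with Monotone Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** You, Jiao, Lu and Zeng (2019) stated that a finite-dimensional least squares model with forward operator $A$ and sparsifying transform $W$ has a global minimizer if $\ker(A)\cap\ker(W)=\{0\}$. Their penalty is a sum of terms $\phi(\|(Wu)_i\|)$, where $\phi$ is nondecreasing, lower semicontinuous and zero at the origin, but need not be coercive. We prove this theorem in a few lines and without the kernel condition. The only tools are the Bolzano–Weierstrass theorem and the closedness of finite-dimensional subspaces. We also revisit their ADMM for the minimax concave penalty, whose penalty parameter grows geometrically. Under the kernel condition, a short argument shows that the primal iterates converge. A scalar example shows that, contrary to their convergence theorem, the limit need not be stationary.

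**Keywords** Nonconvex model · Image restoration · Existence of minimizers · Minimax concave penalty · ADMM

## 1 Introduction

The task of image restoration is to recover an image $u\in\mathbb{R}^{M\times N}$ from data

$$f=Au+\eta,$$

where $A$ is a linear operator and $\eta$ is noise. When $u$ is expected to be sparse under a linear transform $W$, one solves

$$\underset{u}{\text{minimize}}\ \Big\{F(u):=\frac{\mu}{2}\|Au-f\|^2+\sum_{i=1}^{P}\phi\big(\|(Wu)_i\|\big)\Big\}.\tag{1}$$

Several popular choices of $\phi$, including the minimax concave penalty (MCP), are bounded. If in addition $A$ is not injective, then $F$ is not coercive, and a minimizing sequence may have no convergent subsequence.

This difficulty has been handled in several ways. For truncated powers, Fornasier and Ward [4] divide the space into polyhedra and prove an extension of the Frank–Wolfe theorem. For the Potts penalty, Storath, Weinmann and Demaret [11] use the closedness of a finite union of projected subspaces. Another approach is to verify that the objective is asymptotically level stable and then invoke the existence theory in [1]. It is used for the $L_0$ penalty in [9] and for related models in [3,5,14]. Five standard penalties with $W$ equal to the identity are treated in [7]. The closest work is that of You, Jiao, Lu and Zeng [13]. Their main existence result, [13, Theorem 1], covers every nondecreasing lower semicontinuous $\phi$ with $\phi(0)=0$, provided that $\ker(A)\cap\ker(W)=\{0\}$.

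First, we give a short proof of that theorem, which needs neither the kernel condition nor any auxiliary existence result. The idea of separating the bounded blocks of a minimizing sequence from the divergent ones is taken from [13, Lemma 1], where it serves to solve a family of inner problems over $W\ker(A)$. Closedness of linear images is used in [11]. Our simplification is to make the separation once, for the whole objective, and to take a preimage of the *limit* of the convergent blocks. No inner problem and no bounded minimizing sequence has to be constructed.

Second, we examine the other theorem of [13], on the alternating direction method of multipliers (ADMM) for the MCP model. Under the kernel condition and a lower bound on the MCP parameter $\beta$, it asserts that the iterates are bounded, that the primal increments tend to zero, and that a subsequence converges to a stationary point. We prove the first two assertions without that lower bound, and show that the third is false as stated. The mechanism is known in other settings. Geometric growth of the penalty parameter gives Cauchy sequences in plug-and-play ADMM [2,6], and excessively fast growth can prevent an augmented Lagrangian method from reaching a solution [8].

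Section 2 states the model and proves the existence theorem, independently of the rest of the paper. Section 3 treats the algorithm, and Sect. 4 collects examples, including the counterexample.

## 2 The Penalized Model

We fix the notation and then prove that problem (1) is solvable.

### 2.1 Model Settings

All spaces are real and finite-dimensional, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. Let $\mu>0$, let $A$ be a linear operator defined on $\mathbb{R}^{M\times N}$, and let $f$ belong to its target space. Let $W:\mathbb{R}^{M\times N}\to\mathbb{R}^{s\times P}$ be linear, and write $W_iu=(Wu)_i\in\mathbb{R}^s$ for the $i$th column of $Wu$. We assume that

$$\phi:[0,\infty)\to[0,\infty]\ \text{ is nondecreasing and lower semicontinuous, and }\ \phi(0)=0.\tag{2}$$

In [13] the function $\phi$ is extended evenly to $\mathbb{R}$, which has no effect on (1). Condition (2) holds for the $L_0$, bridge, capped-$L_1$, logistic and SCAD penalties, and for the MCP

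$$p_{\alpha,\beta}(t)=\int_0^{t}\Big(\alpha-\frac{r}{\beta}\Big)_+dr,\qquad \alpha>0,\ \beta>1.$$

### 2.2 Existence of a Global Minimizer

**Theorem 1** *If $\phi$ satisfies (2), then problem (1) has a global minimizer, for arbitrary $A$, $W$, $f$ and $\mu>0$ as above.*

*Proof* Let $\{u^k\}$ be a minimizing sequence. Since $\phi\ge0$ and $\inf F\le F(0)<\infty$, the sequence $\{Au^k\}$ is bounded. By the Bolzano–Weierstrass theorem, after finitely many passages to a subsequence, $Au^k$ converges and, for each $i$, either $W_iu^k$ converges or $\|W_iu^k\|\to\infty$. Let $I$ be the set of indices of the first kind.

The range of the linear map $u\mapsto\big(Au,(W_iu)_{i\in I}\big)$ is a finite-dimensional subspace, hence closed. So there is a point $u^*$ such that

$$Au^k\to Au^*\qquad\text{and}\qquad W_iu^k\to W_iu^*\quad\text{for all } i\in I.$$

Then for every $i$,

$$\phi(\|W_iu^*\|)\le\liminf_{k\to\infty}\phi(\|W_iu^k\|).$$

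For $i\in I$ this is lower semicontinuity. For $i\notin I$ it is monotonicity, because $\|W_iu^*\|<\|W_iu^k\|$ for all large $k$. Summing over $i$ and adding the convergent fidelity term gives $F(u^*)\le\liminf_k F(u^k)=\inf F$. □

**Remark 1** The proof in [13] treats coercive and noncoercive $\phi$ separately. In the second case it splits $u$ along $\ker(A)$ and solves an inner problem by means of pseudoinverses. It then shows that the inner solutions can be chosen bounded when the remaining component of $u$ is bounded, and finishes with a second compactness argument. None of these steps is needed above.

The boundedness step in [13, Lemma 1] also uses the claim that a noncoercive $\phi$ is constant for large arguments. This holds for the MCP but does not follow from (2), as the standard penalty $\phi(t)=t/(1+t)$ shows (see [12, Table 1]). The proof above covers such penalties as well.

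## 3 The Numerical Algorithm

In this section $\phi=p_{\alpha,\beta}$, and we write $R(v)=\sum_{i=1}^Pp_{\alpha,\beta}(\|v_i\|)$ for $v\in\mathbb{R}^{s\times P}$.

### 3.1 First Order Conditions and the ADMM

The function $p_{\alpha,\beta}$ is $\alpha$-Lipschitz, so $R$ is Lipschitz with constant $c=\alpha\sqrt P$. Let $\partial R$ be its limiting subdifferential. We use two standard facts about a $c$-Lipschitz function on a Euclidean space [10, Chaps. 8 and 9]: its subgradients have norm at most $c$, and the graph of its limiting subdifferential is closed.

As in [13], a triple $(u,v,\xi)$ is called *stationary* if

$$\mu A^*(Au-f)+W^*\xi=0,\qquad \xi\in\partial R(v),\qquad Wu=v.\tag{3}$$

The ADMM of [13] starts from $(u^0,v^0,\xi^0)=(0,0,0)$ and uses $\rho_k=\sigma^k\rho_0$, with $\rho_0>0$ and $\sigma>1$. Step $k$ minimizes

$$\frac\mu2\|Au-f\|^2+R(v)+\langle\xi^k,Wu-v\rangle+\frac{\rho_k}{2}\|Wu-v\|^2$$

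first in $u$ with $v=v^k$, then in $v$ with $u=u^{k+1}$, and finally updates the multiplier. Both minima are attained, since the first problem is a least squares problem and the second is continuous and coercive. The iterates satisfy

$$0=\mu A^*(Au^{k+1}-f)+\rho_kW^*(Wu^{k+1}-v^k)+W^*\xi^k,\tag{4}$$

$$\xi^{k+1}=\xi^k+\rho_k(Wu^{k+1}-v^{k+1})\in\partial R(v^{k+1}).\tag{5}$$

These are the relations (14)–(16) of [13].

### 3.2 Convergence of the Algorithm

Besides the kernel condition, [13, Theorem 2] assumes that

$$\beta>\frac1{\alpha^2}\Big(\mu\|f\|^2+\frac{4m_\alpha\sigma(\sigma+1)}{\rho_0(\sigma-1)}\Big),\tag{6}$$

where $m_\alpha$ is an upper bound for $\|\xi^k\|^2$ that does not depend on $\beta$. The next theorem gives the first two conclusions of that result without (6), and characterizes when the third holds.

**Theorem 2** *Suppose that $\ker(A)\cap\ker(W)=\{0\}$. Let $\{(u^k,v^k,\xi^k)\}$ start from zero and satisfy (4) and (5), with $\rho_k=\sigma^k\rho_0$, $\rho_0>0$ and $\sigma>1$. Then $\{\xi^k\}$ is bounded and $(u^k,v^k)$ converges to a point $(\bar u,W\bar u)$. In particular, the whole sequence is bounded and*

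$$\|u^{k+1}-u^k\|+\|v^{k+1}-v^k\|\to0.$$

*A subsequence converges to a stationary triple if and only if*

$$\liminf_{k\to\infty}\rho_k\|W^*(v^{k+1}-v^k)\|=0.\tag{7}$$

*Proof* Below, $C$ denotes various constants independent of $k$. By (5), for all $k\ge0$,

$$\|\xi^k\|\le c,\qquad\|Wu^{k+1}-v^{k+1}\|\le 2c/\rho_k.\tag{8}$$

Fix $k\ge1$ and put $d=u^{k+1}-u^k$. By (4) at step $k-1$, the vector $\mu A^*(Au^k-f)$ lies in the range of $W^*$. Using a fixed linear right inverse of $W^*$ on its range, write this vector as $W^*y^k$ with $\|y^k\|\le C(1+\|u^k\|)$. Then (4) at step $k$ becomes

$$(\mu A^*A+\rho_kW^*W)d=-W^*z^k,\qquad z^k:=y^k+\xi^k+\rho_k(Wu^k-v^k),$$

and (8) gives $\|z^k\|\le\|y^k\|+c+2\sigma c\le C(1+\|u^k\|)$. Take the inner product with $d$ and use $|\langle z^k,Wd\rangle|\le\frac{\rho_k}{2}\|Wd\|^2+\frac1{2\rho_k}\|z^k\|^2$. Since $\rho_k\ge\rho_0$, we obtain

$$\mu\|Ad\|^2+\frac{\rho_0}{2}\|Wd\|^2\le\frac{\|z^k\|^2}{2\rho_k}.$$

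By the kernel condition, the left side is a positive definite quadratic form in $d$. Therefore

$$\|u^{k+1}-u^k\|\le\varepsilon_k(1+\|u^k\|),\qquad\varepsilon_k:=C\sigma^{-k/2}.\tag{9}$$

It follows that $1+\|u^{k+1}\|\le(1+\varepsilon_k)(1+\|u^k\|)$. As $\sum_k\varepsilon_k<\infty$, the sequence $\{u^k\}$ is bounded. By (9) its increments are then summable, so $u^k\to\bar u$ for some $\bar u$, and (8) gives $v^k\to W\bar u$.

Every cluster point of $\{(u^k,v^k,\xi^k)\}$ thus satisfies the third relation in (3). It satisfies the second by (5) and the closedness of the graph of $\partial R$. Finally, (4) and (5) give

$$\mu A^*(Au^{k+1}-f)+W^*\xi^{k+1}=-\rho_kW^*(v^{k+1}-v^k).$$

Since the iterates are bounded, some cluster point satisfies the first relation in (3) exactly when (7) holds. □

## 4 Examples

The first two examples concern Theorem 1. The third shows that (7) can fail under all the hypotheses of [13, Theorem 2].

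**Example 1** The point $u^*$ in the proof of Theorem 1 need not be a cluster point of $\{u^k\}$, even under the kernel condition. Let $u=(x,y)$, $Au=(x,0)$, $f=(2,0)$ and $\mu=2$. Let $W$ be the identity, with $s=2$ and $P=1$, and let $\phi(t)=\min(t,1)$. Then

$$F(x,y)=(x-2)^2+\min\big(\sqrt{x^2+y^2},\,1\big).$$

The first term exceeds $1$ if $|x|<1$, and the second equals $1$ otherwise, so $F\ge1$. Since $F(2,k)=1$, the points $u^k=(2,k)$ form a minimizing sequence with no cluster point. Here $I$ is empty, and any point $(2,y)$ can serve as $u^*$.

**Example 2** Neither monotonicity nor lower semicontinuity can be omitted from (2). Keep $A$, $f$ and $\mu$ from Example 1, and take $Wu=(y,x-y)$ with $s=1$ and $P=2$. For the continuous but nonmonotone function $\phi(t)=te^{-t}$,

$$F(x,y)=(x-2)^2+\phi(|y|)+\phi(|x-y|)$$

is positive everywhere, while $F(2,y)\to0$ as $y\to\infty$.

Next let $\phi=0$ on $[0,1)$ and $\phi=1$ on $[1,\infty)$, which is nondecreasing but not lower semicontinuous. The scalar function $(u-1)^2+\phi(|u|)$ is positive everywhere and tends to $0$ as $u\uparrow1$.

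**Example 3** Take $M=N=s=P=1$ and

$$A=W=1,\qquad\mu=\alpha=1,\qquad f=2,\qquad\rho_0=20,\qquad\sigma=2,$$

with any $\beta>1$. The kernel condition holds, and so does (6) for all large $\beta$. With $m_\alpha=1$, condition (6) reads $\beta>5.2$.

By (4) and (8), with $c=1$,

$$u^{k+1}=\frac{\rho_kv^k+2-\xi^k}{1+\rho_k},\qquad|v^{k+1}|\le|u^{k+1}|+\frac2{\rho_k}\le|v^k|+\frac5{\rho_k}.$$

Since $v^0=0$, we get $|v^k|\le\sum_{j\ge0}5/(20\cdot2^j)=\frac12$ for all $k$. On the other hand, every solution of (3) has $v=u=2-\xi\ge1$. Hence no subsequence converges to a stationary triple, and the last assertion of [13, Theorem 2] is false as stated.

## 5 Conclusion

For penalties satisfying (2), the finite-dimensional model (1) has a global minimizer with no condition on $A$ or $W$. It suffices to match the limits of the convergent blocks of a minimizing sequence, because monotonicity controls the divergent ones. For the MCP model under the kernel condition, the ADMM with geometrically growing penalty parameter has convergent primal iterates, and it has a stationary cluster point exactly when (7) holds.
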